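# The Growth of Higher-Order Environment Derivatives in First-Passage Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-passage percolation in dimension $d\ge2$ with i.i.d. weights taking two values $0<a<b$, and ask how many environment derivatives of order $k$ are nonzero. On the torus of side $n$, for each fixed $k\ge2$, both their expected number and the sum of their squared $L^2$ norms lie between $cn^{k-1/2}$ and $Cn^k$. Under a condition on the limit shape, satisfied for instance when $b\le(d+1)a/2$, the lower bound improves to $cn^k$ divided by the standard deviation of the passage time. For the passage time from $0$ to $ne_1$, the expected number lies between $cn^{k-1}$ and $Cn^k$. In both models we disprove the linear bound on second derivatives conjectured by Matić, Radoičić, and Stefanica.

## 1. Introduction

### 1.1. Definition of the models

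Fix $d\ge2$, $0<a<b$, and $p\in(0,1)$, and put $\delta=b-a$. Edges independently receive weight $a$ with probability $p$ and weight $b$ otherwise. An edge of weight $b$ is *slow*. For a walk $\pi$, let $T(\pi)$ be its total weight and $S(\pi)$ its number of slow edges.

On $\mathbb Z^d$, let $T(x,y)$ be the least weight of a path from $x$ to $y$, and set $f=T(0,ne_1)$. On the torus $\mathbb Z_n^d$, $n\ge3$, a *loop* is a cycle without repeated vertices that winds exactly once in the first coordinate. Following [BKS], we let $f^\tau$ be the least weight of a loop. In both models a minimizer is called a *geodesic*, and it has at most $L=bn/a$ edges.

Constants $c,C>0$ may depend on $d,a,b,p$ and on the order $k$, but not on $n$.

### 1.2. Environment derivatives and the question

Let $\sigma_J^a$ and $\sigma_J^b$ set the weights of the edges in $J$ to $a$ and to $b$. Matić, Radoičić, and Stefanica [MRS1] study the derivatives
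$$\partial_M\varphi=\sum_{J\subseteq M}(-1)^{|J|}\,\varphi\circ\sigma_J^a\circ\sigma^b_{M\setminus J}.$$
They call a pair $M$ *convoluted* when $\partial_M\varphi(\omega)\ne0$. We use this word for sets of any size, and define
$$N_k(\varphi)=\#\{M:|M|=k,\ \partial_M\varphi\neq0\},\qquad D_k(\varphi)=\sum_{|M|=k}\|\partial_M\varphi\|_2^2 .$$

**Question.** At what rate do these quantities grow with the order $k$?

The estimates of [MRS1] give $\mathbb EN_k(f^\tau)\le Cn^{(k-1)d+1}$, which allows a factor $n^d$ per order. Conjectures 2 and 3 of that paper assert that $D_2(f)$ and $D_2(f^\tau)$ are at most linear, as $D_1$ is. We show that the rate of growth of $\mathbb EN_k$ is a factor $n$ per order, in both models and in every dimension.

In [MRS1] the paths defining $f$ are confined to $[-2n,2n]^d$. By (5) below, this changes $f$ only with exponentially small probability. For fixed $k$ it therefore changes $\mathbb EN_k$ and $D_k$ by $o(1)$.

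### 1.3. Upper bound

**Theorem 1.** *For $\varphi\in\{f,f^\tau\}$ and all $k\ge1$,*
$$\mathbb EN_k(\varphi)\le(2L/p)^k,\qquad D_k(\varphi)\le\delta^2(8L/p)^k .$$

### 1.4. Lower bounds

Let $\mu(x)=\lim_m\mathbb ET(0,mx)/m$ be the time constant, extended to a norm on $\mathbb R^d$, and put $\mu_1=\mu(e_1)$. One of our results uses the condition
$$\mu\left(1,\tfrac12,\dots,\tfrac12\right)>\mu_1. \tag{1}$$
Since $\mu(x)\ge a|x|_1$ and $\mu_1\le pa+(1-p)b$, it holds whenever $pa+(1-p)b<(d+1)a/2$. In particular it holds for every $p$ if $b\le(d+1)a/2$. It also holds if $e_1/\mu_1$ is an extreme point of the limit shape.

**Theorem 2.** *Fix $k\ge2$ and let $n$ be large.*

*(a) For all $d,a,b,p$, both $\mathbb EN_k(f^\tau)$ and $D_k(f^\tau)$ are at least $cn^{k-1/2}$.*

*(b) If (1) holds, both are at least $cn^k/\sqrt{\operatorname{var}(f^\tau)}$.*

The paper [MRS1] raises the possibility that the variance is $n^{o(1)}$ when $d\ge3$. Under (1), this would force $D_k(f^\tau)=n^{k-o(1)}$, the largest exponent that Theorem 1 permits.

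**Theorem 3.** *Fix $k\ge2$ and let $n$ be large. For all $d,a,b,p$,*
$$\mathbb EN_k(f)\ge cn^{k-1}\qquad\text{and}\qquad D_2(f)\ge cn\log n .$$
*If $b/a$ is rational, then also $D_k(f)\ge cn^{k-1}$.*

Thus both conjectures fail for all values of the parameters.

### 1.5. Consequences for the Fourier levels

Put $\rho=p(1-p)$ and $w_l=\rho^l\sum_{|M|=l}(\mathbb E\,\partial_M\varphi)^2$. Then $\operatorname{var}(\varphi)=\sum_{l\ge1}w_l$. Write $R_m(\varphi)=\sum_{l\ge m}w_l$ for the remainder. Theorem 3 of [MRS1] states that $R_k\le CQ_k$, where
$$Q_k(\varphi)=\sum_{|M|=k,\ \partial_M\varphi\not\equiv0}\frac{\|\partial_M\varphi\|_2^2}{1+\log^k\left(\|\partial_M\varphi\|_2/\|\partial_M\varphi\|_1\right)} .$$

**Corollary 4.** *The following hold for all $d,a,b,p$.*

*(a) For $\varphi\in\{f,f^\tau\}$ and $m\ge1$, we have $R_m(\varphi)\le\delta^2/\big((1+\frac1{16L})^m-1\big)$.*

*(b) For each $\eta\in(0,1)$ there is $C_\eta$ such that $R_m(f^\tau)\ge n^{-1/2}(\log n)^{-C_\eta}$ for large $n$ and $1\le m\le n^{1-\eta}$.*

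*(c) For fixed $k\ge2$ and large $n$, we have $Q_k(f^\tau)\ge cn^{k-1/2}/\log^kn$.*

So the spectrum of $f^\tau$ has a heavy tail up to level $n^{1-o(1)}$ and decays exponentially on the scale $n$. By (c), on the torus the bound $CQ_k$ is polynomially larger than the linear variance bound for every fixed $k\ge2$.

### 1.6. Methods of proof and overview of earlier work

The inequality $R_k\le CQ_k$ is due to Talagrand [T2] for $k=1$. Other higher-order versions appear in [Ta] and [HL].

Theorem 1 is proved by a recursion on the edges of a geodesic. It is an analogue, for minima of sums, of the Fourier concentration of bounded-width DNF formulas that follows from Håstad's switching lemma [Hå, LMN].

The lower bounds come from pairs of very different paths whose weights are within a constant of the optimum. The companion paper [MRS2] computes derivatives in specially designed environments with two "disjoint lanes". We show that such competition occurs in the random environment with polynomial probability, and that each occurrence creates $cn^k$ convoluted sets. On the torus the probability is estimated by Talagrand's isoperimetric inequality [T1] and by Harris's inequality [H]. For fixed endpoints we compare a geodesic with a translate, a device also used in [BKS] and [DEP].

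Small variance is known to produce "multiple valleys" [C, ADS]. Those results allow the competing paths an excess weight that grows with $n$, which a derivative of fixed order cannot detect. For Brownian last-passage percolation, Ganguly and Hammond [GH] bound the probability of near-ties from above, and Bhatia [B] bounds the rate of geodesic switches by $n^{5/3+o(1)}$. With the predicted planar variance $n^{2/3+o(1)}$, Theorem 2(b) for $k=2$ gives the same exponent $5/3$ from below.

We also need geodesics to contain linearly many slow edges. This follows from [BK] when $p$ is below the oriented percolation threshold, and from [M] when $d=2$. The Appendix proves the required statement for all parameters. Its last step is a local modification in the manner of [BK].

## 2. Counting convoluted sets

*Proof of Theorem 1.* Let $\nu_k(\omega)$ count the convoluted $k$-sets all of whose edges have weight $a$ in $\omega$, with $\nu_0=1$. Let $M$ be such a set, $k\ge1$, and fix a geodesic $\gamma$ of $\omega$.

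If $M$ were disjoint from $\gamma$, raising weights in $M$ would not change $\varphi$, and $\partial_M\varphi(\omega)$ would vanish. So $M$ contains an edge $j\in\gamma$. In the identity
$$\partial_M\varphi(\omega)=\partial_{M\setminus\{j\}}\varphi(\sigma_j^b\omega)-\partial_{M\setminus\{j\}}\varphi(\omega),$$
at least one term on the right is nonzero. Hence
$$\nu_k(\omega)\le\sum_{j\in\gamma}\big(\nu_{k-1}(\sigma_j^b\omega)+\nu_{k-1}(\omega)\big),$$
and $\nu_k\le(2L)^k$ by induction.

The function $\partial_M\varphi$ does not depend on the weights in $M$, so $\mathbb E\nu_k=p^k\,\mathbb EN_k$. This proves the first bound. The second follows from $|\partial_M\varphi|\le2^k\delta$. ∎

Let $r_j$ be the weight of the edge $j$, normalized to have mean $0$ and variance $1$. The products $r_U=\prod_{j\in U}r_j$ form an orthonormal basis. We have $\partial_Mr_U=\rho^{-|M|/2}r_{U\setminus M}$ if $M\subseteq U$, and $\partial_Mr_U=0$ otherwise. Parseval's identity gives
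$$\rho^kD_k=\sum_l\binom lkw_l. \tag{2}$$
By the Cauchy–Schwarz inequality, $(\sum lw_l)^2\le\sum w_l\sum l^2w_l$, where the sums are over $l\ge1$. That is,
$$(\rho D_1)^2\le\operatorname{var}(\varphi)\,\big(\rho D_1+2\rho^2D_2\big). \tag{3}$$

## 3. Geometry of nearly optimal loops

### 3.1. The time constant

The norm $\mu$ is invariant under permutations and sign changes of the coordinates. It is therefore nondecreasing in each $|x_i|$, and
$$\mu(x)\ge\mu_1\|x\|_\infty. \tag{4}$$
We use the standard large deviation bound (see [K, §5], or combine the shape theorem with [T3, §8.3]). For every $\eta>0$ there is $c>0$ such that, for large $\ell$ and all $|x|_1\le\ell$,
$$\mathbb P\big(|T(0,x)-\mu(x)|>\eta\ell\big)\le e^{-c\ell}. \tag{5}$$

Replacing $b$ by $b+1$ turns $T(\pi)$ into $T(\pi)+S(\pi)$. Let $\hat\mu_1$ be the resulting time constant in direction $e_1$. The next statement is proved in the Appendix.

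**Proposition 5.** $\hat\mu_1>\mu_1$.

### 3.2. Short loops

Put $\kappa=(\hat\mu_1-\mu_1)/200$. Fix $0<\varepsilon\le1/400$ with $8\varepsilon\mu_1\le\kappa$. If (1) holds, take $\varepsilon$ so small that also
$$\mu\left(1,\tfrac12-3\varepsilon,\dots,\tfrac12-3\varepsilon\right)>(1+8\varepsilon)\mu_1. \tag{6}$$
From now on $n$ is large.

For a walk $\pi$, let $\Delta\pi\in\mathbb Z^d$ be the sum of its steps, with first coordinate $\Delta_1\pi$. Loops and their arcs are oriented so that the whole loop has $\Delta_1=n$. On the torus, $\|u-v\|$ is the $\ell^\infty$ distance and $|u_1-v_1|$ is the distance in $\mathbb Z_n$.

Let $\mathcal G$ be the event that $f^\tau\le(1+\varepsilon)\mu_1n$ and that every walk with at most $2L$ edges satisfies
$$T(\pi)\ge\mu(\Delta\pi)-\varepsilon\mu_1n,\qquad T(\pi)+S(\pi)\ge\hat\mu_1\Delta_1\pi-\varepsilon\mu_1n. \tag{7}$$

**Proposition 6.** $\mathbb P(\mathcal G^c)\le e^{-cn}$.

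*Proof.* Cut a walk into a bounded number of pieces with at most $n/4$ edges each. A piece stays in the box of radius $n/4$ around its starting point, and this box is a copy of a box in $\mathbb Z^d$. Apply (5) for both weight laws, with a union bound over the endpoints of the pieces. The triangle inequality and (4) then give (7).

Next, cut the first axis into a bounded number of segments of length at most $an/(4b)$. A lattice geodesic between the ends of such a segment has at most $n/4$ edges, so it fits in one of these boxes. By (5), outside an event of probability $e^{-cn}$, we obtain a closed walk with winding number $1$ and weight at most $(1+\varepsilon)\mu_1n$. It contains a cycle with nonzero winding number. By (7) and (4), that number is $\pm1$. ∎

Call a loop *short* if its weight is at most $(1+2\varepsilon)\mu_1n$. A short loop has at most $2L$ edges. On $\mathcal G$, every loop of weight at most $f^\tau+\delta$ is short.

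**Proposition 7.** *On $\mathcal G$, every arc $\pi$ of a short loop satisfies*
$$\mu(\Delta\pi)\le(\Delta_1\pi+4\varepsilon n)\mu_1, \tag{8}$$
$$S(\pi)\ge\kappa n\quad\text{if }\Delta_1\pi\ge\lfloor n/100\rfloor. \tag{9}$$
*Any two vertices $u,v$ of a short loop satisfy*
$$\|u-v\|\le|u_1-v_1|+4\varepsilon n. \tag{10}$$

*Proof.* The complementary arc has weight at least $(n-\Delta_1\pi-\varepsilon n)\mu_1$. Hence
$$T(\pi)\le(\Delta_1\pi+3\varepsilon n)\mu_1. \tag{11}$$
Together with (7), this gives (8) and $S(\pi)\ge200\kappa\,\Delta_1\pi-4\varepsilon\mu_1n$. The latter implies (9).

One of the two arcs between $u$ and $v$ has $\Delta_1\pi\le n/2$. By (8) it has $\Delta_1\pi\ge-4\varepsilon n$, so $|\Delta_1\pi|=|u_1-v_1|$. Now (10) follows from (8) and (4). ∎

### 3.3. Two tubes

Partition the torus into at most $(2/\varepsilon)^d$ cells of diameter at most $\varepsilon n$. Select a geodesic by a fixed rule and take the union of the cells it visits. This union has a bounded number of possible values. So there are a constant $c_0>0$ and a deterministic set $A$ such that, with probability at least $c_0$, the event $\mathcal G$ occurs and the union equals $A$.

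Fix one such outcome and call its geodesic $\gamma^*$. This is a deterministic loop in $A$ with at most $L$ edges. It satisfies (8) and (10), and every point of $A$ is within $\varepsilon n$ of it. Consequently $\|u-v\|\le|u_1-v_1|+8\varepsilon n$ for all $u,v\in A$.

Put $\zeta=\lfloor n/2\rfloor(e_2+\dots+e_d)$ and $A'=A+\zeta$. The last inequality gives
$$u\in A,\quad u'\in A',\quad u_1=u_1'\quad\Longrightarrow\quad\|u-u'\|\ge n/4. \tag{12}$$
In particular $A$ and $A'$ are disjoint.

**Proposition 8.** *Assume (1). On $\mathcal G$, no short loop meets both $A$ and $A'$.*

*Proof.* Suppose that a short loop contains $u\in A$ and $u'\in A'$. Choose $v,v'\in\gamma^*$ within $\varepsilon n$ of $u$ and of $u'-\zeta$, respectively.

One arc between $u$ and $u'$ has displacement $(x_1,x)$, where $x_1\le n/2$ and $x\in\mathbb Z^{d-1}$. By (8), the triangle inequality, and symmetry,
$$\mu(n/2,\pm x)\le(1/2+4\varepsilon)\mu_1n.$$
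The same bound holds for the transversal displacement $y$ of one arc of $\gamma^*$ between $v$ and $v'$. Hence $\mu(n,\pm x\pm y)\le(1+8\varepsilon)\mu_1n$ for all choices of signs.

For one choice, $\pm x\pm y$ is congruent modulo $n$ to the transversal part of $(u'-u)-(v'-v)$, and this vector is within $2\varepsilon n$ of $\zeta$. Every coordinate of $\pm x\pm y$ then has absolute value at least $(1/2-3\varepsilon)n$. This contradicts (6). ∎

## 4. Near-ties on the torus

Let $\mathcal T$ be the event that there are loops $\gamma,\gamma'$ of weight at most $f^\tau+\delta/2$, and vertices $u\in\gamma$, $u'\in\gamma'$, with $u_1=u'_1$ and $\|u-u'\|\ge n/4$.

### 4.1. A near-tie creates many derivatives

**Proposition 9.** *Fix $k\ge2$. On $\mathcal T\cap\mathcal G$, at least $cn^k$ sets $M$ of size $k$ satisfy $\partial_Mf^\tau\ge\delta/2$.*

*Proof.* A geodesic has a vertex with first coordinate $u_1$, and this vertex is at distance at least $n/8$ from $u$ or from $u'$. After renaming, we may assume that $\gamma$ is a geodesic and that $\|u-u'\|\ge n/8$.

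Let $\pi$ and $\pi'$ be the arcs of $\gamma$ and $\gamma'$ that start at $u$ and $u'$ and stop when $\Delta_1$ first equals $\lfloor n/100\rfloor$. By (9), each has at least $\kappa n$ slow edges. By (8), each stays within $n/50$ of its starting point. For $v\in\pi$ and $v'\in\pi'$ we therefore have
$$|v_1-v'_1|\le n/25,\qquad\|v-v'\|\ge n/8-n/25>n/25+4\varepsilon n.$$
By (10), no short loop meets both arcs.

Choose a slow edge $j$ of $\pi'$ and a set $M'$ of $k-1$ slow edges of $\pi$, and put $M=M'\cup\{j\}$. There are at least $cn^k$ such sets. We claim that
$$f^\tau(\sigma_J^a\omega)=f^\tau(\omega)-\delta|J\cap M'|\qquad\text{for all }J\subseteq M,\ J\ne\{j\}. \tag{13}$$

The loop $\gamma$ attains this value. A better loop would have to gain more than $\delta|J\cap M'|$ when the edges of $J$ are lowered. It would thus contain $j$ and all of $J\cap M'$, and $j$ would belong to $J$. Since $J\ne\{j\}$, this loop meets both arcs, so it is not short. Its original weight exceeds $f^\tau+\delta$, and it gains only $\delta|J\cap M'|+\delta$. This proves (13).

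The right side of (13) does not depend on whether $j\in J$, so its alternating sum over all $J\subseteq M$ vanishes. The exceptional set $J=\{j\}$ leaves
$$\partial_Mf^\tau(\omega)=f^\tau(\omega)-f^\tau(\sigma_j^a\omega)\ge f^\tau(\omega)-\big(T(\gamma')-\delta\big)\ge\delta/2.\qquad∎$$

### 4.2. Probability of a near-tie

Let $W$ and $W'$ be the sets of edges with both ends in $A$ and in $A'$, respectively. We use the following minima of weights of loops:

- $Y_A$ and $Y_{A'}$, over the loops contained in $A$ and in $A'$;
- $Y$, over the loops that use no edge of $W'$;
- $Y'$, over the loops that use no edge of $W$;
- $X$, over the loops that use some edge of $W'$.

Then $f^\tau=\min(X,Y)$, $Y\le Y_A$, and $X\le Y_{A'}$. By the choice of $A$ and translation invariance,
$$\mathbb P(Y_A=f^\tau)\ge c_0,\qquad(Y_A,f^\tau)\overset{d}{=}(Y_{A'},f^\tau). \tag{14}$$

For a subset $B$ of a finite cube $\{a,b\}^N$ and $\omega\in B$, let $h_B(\omega)$ be the number of single-coordinate changes that move $\omega$ out of $B$. Set $h_B=0$ outside $B$. Talagrand [T1, Theorem 1.1] proved that, with $c_p>0$ depending only on $p$,
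$$\mathbb E\sqrt{h_B}\ge c_p\,\mathbb P(B)\big(1-\mathbb P(B)\big). \tag{15}$$

**Proposition 10.** $\mathbb P(\mathcal T)\ge cn^{-1/2}$.

*Proof.* Let $\mathcal F$ be generated by the weights outside $W'$. Both $Y$ and $Y_A$ are $\mathcal F$-measurable. Put
$$\alpha=\mathbb P(X\le Y\mid\mathcal F),\qquad\beta=\mathbb P(X\ge Y\mid\mathcal F),\qquad\theta=\mathbb P(|X-Y|\le\delta/2\mid\mathcal F).$$

Take independent environments $\omega,\omega'$, and let $\omega''$ agree with $\omega'$ on $W'$ and with $\omega$ elsewhere. By (14), with probability at least $c_0^2/2$,
$$Y_{A'}(\omega')=f^\tau(\omega')\le f^\tau(\omega)=Y_A(\omega).$$
On this event $Y(\omega)=Y_A(\omega)$ and $X(\omega'')\le Y(\omega)\le X(\omega)$. Given $\mathcal F$, the variables $X(\omega)$ and $X(\omega'')$ are independent with the same law. Therefore
$$\mathbb E\big[\alpha\beta\,1_{Y=Y_A}\big]\ge c_0^2/2. \tag{16}$$

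Now fix weights outside $W'$ for which $Y=Y_A$. Then $Y\le T(\gamma^*)\le bL$. Apply (15) to $B=\{X\le Y+\delta/2\}\subseteq\{a,b\}^{W'}$.

On $B$, a loop that attains $X$ has at most $Cn$ edges, and changing any other edge keeps the environment in $B$. Hence $h_B\le Cn$. One change alters $X$ by at most $\delta$, so $h_B>0$ implies $|X-Y|\le\delta/2$. Since $\mathbb P(B)\ge\alpha$ and $1-\mathbb P(B)\ge\beta-\theta$, we obtain
$$\sqrt{Cn}\;\theta\ge c_p\,\alpha(\beta-\theta),\qquad\text{and so}\qquad\theta\ge c\,\alpha\beta\,n^{-1/2}.$$

By (12), the event $\{Y=Y_A,\ |X-Y|\le\delta/2\}$ is contained in $\mathcal T$. The proposition follows from (16). ∎

**Proposition 11.** *If (1) holds, then $\mathbb P(\mathcal T)\ge c/\sqrt{\operatorname{var}(f^\tau)}$.*

*Proof.* Write $s^2=\operatorname{var}(f^\tau)$. Each slow edge $j$ of a geodesic has $\partial_jf^\tau=\delta$, so (9) gives $D_1(f^\tau)\ge cn$. By (3) and Theorem 1, $s\ge c$.

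For $t\in\frac\delta2\mathbb Z$, let $I_t=[t,t+\delta/2)$ and $q_t=\mathbb P(Y_A=f^\tau\in I_t)$. Then $\sum_t q_t\ge c_0$. By Chebyshev's inequality, a set of at most $Cs$ indices carries at least $c_0/2$ of this sum. Hence $\sum_tq_t^2\ge c/s$.

Define
$$F_t=\{Y_A\in I_t,\ Y\ge t\},\qquad F_t'=\{Y_{A'}\in I_t,\ Y'\ge t\}.$$
By (14), each has probability at least $q_t$. Let $\mathcal D$ be generated by the weights outside $W\cup W'$. The event $F_t$ does not depend on $W'$, and $F'_t$ does not depend on $W$. They are therefore independent given $\mathcal D$.

The variable $Y_A$ depends only on $W$, and $Y$ is nondecreasing in every weight. So $\mathbb P(F_t\mid\mathcal D)$ is a nondecreasing function of the weights outside $W\cup W'$, and the same holds for $F'_t$. Harris's inequality [H] states that nondecreasing functions of independent variables are nonnegatively correlated. It gives
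$$\mathbb P(F_t\cap F'_t)=\mathbb E\big[\mathbb P(F_t\mid\mathcal D)\,\mathbb P(F'_t\mid\mathcal D)\big]\ge q_t^2.$$

On $\mathcal G$, Proposition 8 gives $f^\tau=\min(Y,Y')$. So on $F_t\cap F'_t\cap\mathcal G$ we have $f^\tau\ge t$, and both $Y_A$ and $Y_{A'}$ are at most $f^\tau+\delta/2$. By (12), $\mathcal T$ occurs.

The events $F_t$ are disjoint, so $\mathbb P(\mathcal T)\ge c/s-\mathbb P(\mathcal G^c)$. The last term is negligible because $s\le bn$. ∎

### 4.3. Proofs of Theorem 2 and Corollary 4

*Proof of Theorem 2.* By Propositions 6 and 9, both quantities are at least $cn^k\big(\mathbb P(\mathcal T)-e^{-cn}\big)$. Apply Proposition 10 for (a) and Proposition 11 for (b). ∎

*Proof of Corollary 4.* (a) Put $x=1/(16L)$. By (2) and Theorem 1,
$$\sum_lw_l\big((1+x)^l-1\big)=\sum_{k\ge1}(x\rho)^kD_k\le\delta^2\sum_{k\ge1}2^{-k}=\delta^2.$$
Keeping only the terms with $l\ge m$ gives the claim.

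(b) Fix $k$ with $(k-1)\eta\ge1$. In (2), the levels $l<m$ contribute at most $m^{k-1}\rho D_1\le Cn^{k-1}$. There are only $dn^d$ levels, so by (a) those above $n\log^2n$ contribute $o(1)$. Theorem 2(a) now gives $cn^{k-1/2}\le Cn^{k-1}+(n\log^2n)^kR_m$.

(c) The sets $M$ with $\|\partial_Mf^\tau\|_2^2\le n^{-kd}$ contribute at most $d^k$ to $D_k$. For every other $M$, the function $\psi=\partial_Mf^\tau$ satisfies
$$\|\psi\|_2/\|\psi\|_1\le\|\psi\|_\infty/\|\psi\|_2\le Cn^{kd/2}.$$
Hence $Q_k\ge c(D_k-d^k)/\log^kn$, and Theorem 2(a) applies. ∎

## 5. First-passage percolation with fixed endpoints

Put $z=ne_1$ and
$$g_x(u)=T(x,u)+T(u,z)-T(x,z)\ge0.$$
This vanishes exactly when $u$ lies on a geodesic from $x$ to $z$. By the triangle inequality, $g_x$ is nonincreasing along every geodesic that ends at $z$. We also use the identity
$$\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}(-1)^{|J|}\phi_{\min J}=-\phi_m. \tag{17}$$

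Let $\mathcal G'$ be the event that the geodesics from $0$ and from $e_2$ to $z$ have weight at most $(1+\varepsilon)\mu_1n$, and that all their subpaths satisfy (7). By (5), $\mathbb P(\mathcal G')\ge1-e^{-cn}$. On $\mathcal G'$, applying (7) to the two pieces complementary to a subpath shows that every subpath satisfies (11), and hence (9).

*Proof of Theorem 3.* By (9), $D_1(f)\ge cn$. We have $\operatorname{var}(f)\le Cn/\log n$ by [BKS], and by [DHS] for general $p$. Since $D_1(f)\le Cn$, inequality (3) gives $D_2(f)\ge cn\log n$.

If $b/a$ is rational, all derivatives lie in the discrete group $a\mathbb Z+b\mathbb Z$, so $D_k\ge c\,\mathbb EN_k$. It remains to bound $\mathbb EN_k(f)$.

Let $V(x,y)$ be the set of vertices $v$ with $|v_1-n/2|\le1$ that lie on some geodesic from $x$ to $y$. Consider the largest second coordinate in $V(e_2,z+e_2)$ minus the largest second coordinate in $V(0,z)$. This difference has mean $1$ and is at most $Cn$. The two sets therefore differ with probability at least $c/n$.

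When they differ, one of them differs from $V(e_2,z)$. The reflection $x\mapsto z+e_2-x$ shows that these two possibilities are equally likely. Thus the event
$$\mathcal E=\mathcal G'\cap\{V(0,z)\ne V(e_2,z)\}$$
has probability at least $c/n$. We split it into two cases.

*Case 1: some vertex $v$ with $v_1\ge n/8$ has $g_{e_2}(v)=0<g_0(v)$.*

Let $\gamma'$ be a geodesic from $e_2$ to $z$ through $v$. Before $v$, its vertices satisfy $0<g_0\le g_0(e_2)\le2b$. By (9), there are an integer $0\le r\le2b/\delta$ and $cn$ slow edges of $\gamma'$ whose initial vertices have $g_0\in(r\delta,(r+1)\delta]$. Let $\mathcal E_r$ be the event that Case 1 occurs and $r$ has this property.

Choose $k+r$ of these edges. Let $M$ consist of the first $k$, with initial vertices $u^1,\dots,u^k$ in order, and let $I$ consist of the last $r$. We identify subsets of $M$ with sets of indices. A path through a vertex $u$ has weight at least $f+g_0(u)$ in $\omega$. It follows that $f(\sigma_I^a\omega)=f(\omega)$.

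For nonempty $J\subseteq M$ we claim that
$$f(\sigma^a_{I\cup J}\omega)=f(\omega)-\delta|J|+\big(g_0(u^{\min J})-r\delta\big).$$
A geodesic from $0$ to $u^{\min J}$, followed by $\gamma'$, gives the upper bound. For the lower bound, note that the last bracket lies in $(0,\delta]$. A path that omits an edge of $J$ has new weight at least $f(\sigma_I^a\omega)-\delta(|J|-1)$. A path that contains all of $J$ passes through $u^{\min J}$ and gains at most $\delta(r+|J|)$. This proves the claim.

By (17) and $k\ge2$,
$$\partial_Mf(\sigma_I^a\omega)=r\delta-g_0(u^k)\ne0.$$

Lowering $I$ decreases $T(e_2,z)$ by $r\delta$, so every geodesic from $e_2$ to $z$ in $\sigma_I^a\omega$ contains $I$. The map $(\omega,I)\mapsto\sigma_I^a\omega$ is therefore at most $(2L)^r$-to-one. It changes probabilities by a bounded factor. Summing over $\omega\in\mathcal E_r$ and the choices of $(I,M)$ gives
$$cn^{k+r}\,\mathbb P(\mathcal E_r)\le C(2L)^r\,\mathbb EN_k(f).$$

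*Case 2: there is no such vertex.*

Then some $v\in V(0,z)$ has $g_{e_2}(v)>0$. Let $\gamma$ be a geodesic from $0$ to $z$ through $v$, and let $\gamma'$ be any geodesic from $e_2$ to $z$. Choose:

- a slow edge $j_0$ of $\gamma'$, with final vertex $y$, between the first visits of $\gamma'$ to $x_1=\lceil n/8\rceil$ and to $x_1=\lceil n/4\rceil$;
- slow edges $j_1,\dots,j_{k-1}$ of $\gamma$, in order, with initial vertices $u^i$, between the first visit of $\gamma$ to $x_1=\lceil n/3\rceil$ and $v$.

Since Case 1 fails, $g_0$ vanishes at the first of these visits. So some geodesic from $0$ to $z$ reaches $y$ through $j_0$. Moreover $g_y(v)>0$, since otherwise $g_{e_2}(v)=0$. Hence $g_y(u^i)>0$ for all $i$.

By (7) and (11), $T(0,u^i)>T(0,y)+\delta$. In particular the two families of edges are disjoint. A path from $0$ to $z$ that visits $u^i$ before $y$ has weight more than $f+\delta$. One that visits $y$ before $u^i$ has weight at least $f+g_y(u^i)$. This last value is attained by a walk through $j_0$ that follows $\gamma$ from $u^i$ onward.

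Consequently, for nonempty $J\subseteq\{j_1,\dots,j_{k-1}\}$,
$$f(\sigma^a_{J\cup\{j_0\}}\omega)=f(\omega)-\delta(|J|+1)+\min\{\delta,g_y(u^{\min J})\}.$$
Every other subset of $M=\{j_0,\dots,j_{k-1}\}$ lies on a geodesic from $0$, so lowering it decreases $f$ by $\delta$ per edge. By (17),
$$\partial_Mf(\omega)=\min\{\delta,g_y(u^{k-1})\}>0.$$
By (9) there are at least $cn^k$ choices of $M$, so $N_k(f)\ge cn^k$ in this case.

The two cases together give $\mathbb EN_k(f)\ge cn^k\,\mathbb P(\mathcal E)\ge cn^{k-1}$. ∎

## 6. A conjecture about the exact order

Our bounds determine the growth per order. For a fixed order they leave a gap, which on the torus is at most $\sqrt n$. We expect the lower bound in Theorem 2(b) to have the right exponent, but we have not proved a matching upper bound.

**Conjecture.** *For every fixed $k\ge2$, $D_k(f^\tau)=n^{k+o(1)}/\sqrt{\operatorname{var}(f^\tau)}$.*

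## Appendix A. Slow edges on geodesics

*Proof of Proposition 5.* Let $\gamma_n$ be a geodesic from $0$ to $ne_1$, selected by a fixed rule. We prove, for arbitrary $0<a<b$, that
$$\limsup_n\mathbb ES(\gamma_n)/n>0.$$
Applied to the weights $\{a,b+1\}$, this gives the proposition, because replacing $b+1$ by $b$ saves $S(\gamma_n)$ along $\gamma_n$.

Suppose instead that $\mathbb ES(\gamma_n)=o(n)$. Let $h_s$ be the number of edges of $\gamma_n$ that join the hyperplanes $x_1=s$ and $x_1=s+1$.

*Step 1: there is $\lambda>0$ such that $a\sum_s\mathbb Eh_s\le(\mu_1-4\lambda)n$ for large $n$.*

At most $\binom nr(2d)^r2^{r+1}$ self-avoiding $n$-step paths from $0$ have exactly $r$ steps not parallel to $e_1$. For each of them, the probability of having at most $\eta n$ slow edges is at most $\binom n{\lfloor\eta n\rfloor}p^{(1-\eta)n}$. For small $\eta$, the union bound over all paths with $r\le\eta n$ tends to $0$.

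Apply this to the first $n$ steps of $\gamma_n$. Since $\mathbb ES(\gamma_n)=o(n)$, with probability tending to $1$ the path $\gamma_n$ has at least $\eta n$ steps not parallel to $e_1$. On that event $a\sum_s h_s\le T(\gamma_n)-a\eta n$, which proves Step 1.

*Step 2: there is $H$ such that $b\sum_s\mathbb E[h_s1_{h_s>H}]\le\lambda n$ for large $n$.*

Fix a small $\eta>0$ and then a large $\ell$, and put $m=\lfloor n/\ell\rfloor$. For $0\le i<m$, let $\pi_i$ be the part of $\gamma_n$ that ends at the first visit to $x_1=(i+1)\ell$ and begins at the last earlier visit to $x_1=i\ell$. Call its initial vertex $y^i$.

A vertex of the hyperplane $x_1=i\ell$ is *bad* if it is joined to $x_1=(i+1)\ell$, through the interior of the slab, by a path of weight less than $(1-\eta)\mu_1\ell$. By (4) and (5), this has probability at most $e^{-c\ell}$. Different slabs are independent.

Since $\gamma_n$ has at most $L$ edges, the sequence $(y^i)$ has at most $(C\ell)^{dm}$ possible values. The probability that at least $\eta m$ of its terms are bad is thus at most $(C\ell)^{dm}2^me^{-c\ell\eta m}$. For large $\ell$ this tends to $0$ as $n\to\infty$.

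Mark the first $r=\lceil\mu_1\ell/a\rceil$ edges of each $\pi_i$, or all its edges if there are fewer. With probability tending to $1$, the marked edges have total weight at least $(1-\eta)^2\mu_1m\ell$. So the expected number of unmarked edges of $\gamma_n$ is at most $(2\eta+o(1))\mu_1n/a$. If $h_s>2r$, at least half of the edges counted by $h_s$ are unmarked. For small $\eta$, Step 2 follows with $H=2r$.

*Step 3: deleting a slab.*

Fix an integer $K\ge3$ with $\lambda K\ge2H\delta$. There are infinitely many $n$ with
$$\mathbb ET(0,(n+K)e_1)-\mathbb ET(0,ne_1)\ge K(\mu_1-\lambda).$$
Take a large such $n$. For $0\le s<n$, define an environment $\omega^s$ as follows. Edges contained in $\{x_1\le s\}$ keep their weights, and every other edge $j$ receives the weight of $j+Ke_1$. Then $\omega^s$ has the same law as $\omega$. From now on, $h_s$ refers to $\gamma_n(\omega^s)$.

Stretch $\gamma_n(\omega^s)$ into a path from $0$ to $(n+K)e_1$ by inserting a straight segment from $x_1=s$ to $x_1=s+K$ at each of its $h_s$ crossings. Outside these segments, the stretched path has $\omega$-weight $T_{\omega^s}(0,ne_1)$. Hence
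$$Z_s:=T_\omega(0,(n+K)e_1)-T_{\omega^s}(0,ne_1)\le Kbh_s.$$
With $B_s=\{h_s\le H,\ Z_s>Kah_s+\lambda K\}$, it follows that
$$Z_s\le Kah_s+\lambda K+Kbh_s1_{h_s>H}+KbH1_{B_s}.$$
Take expectations and sum over $s$. Steps 1 and 2 and the choice of $n$ give $\sum_s\mathbb P(B_s)\ge\lambda n/(bH)$.

*Step 4: forcing a slow edge.*

Let $U$ be the set of edges incident to an interior vertex of an inserted segment. The set $U$ is determined by $\omega^s$, and $\omega^s$ uses no weight from $U$. Resampling the weights in $U$ therefore preserves the law of $\omega$.

On $B_s$ we have $|U|\le2dKH$. So, with conditional probability at least $c$, the resampling gives weight $a$ to the edges joining two interior vertices of the same segment, and weight $b$ to the rest of $U$. Each segment then has weight $Ka+2\delta$. By the definitions of $B_s$ and $K$, the stretched path now has weight strictly less than the original value of $T_\omega(0,(n+K)e_1)$.

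Every new geodesic must therefore use an edge of $U$, and so must visit an interior vertex of a segment. The edge by which it first reaches such a vertex is slow.

Thus $\gamma_{n+K}$ has a slow edge in $\{s\le x_1\le s+K\}$ with probability at least $c\,\mathbb P(B_s)$. An edge lies in at most $K+1$ of these slabs. Hence $\mathbb ES(\gamma_{n+K})\ge cn$ for infinitely many $n$, a contradiction. ∎

## References

[ADS] D. Ahlberg, M. Deijfen, M. Sfragara, *Chaos, concentration and multiple valleys in first-passage percolation*, arXiv:2302.11367.

[B] M. Bhatia, *Geodesic switches and exceptional times in dynamical Brownian last passage percolation*, arXiv:2510.27589.

[BK] J. van den Berg, H. Kesten, *Inequalities for the time constant in first-passage percolation*, Ann. Appl. Probab. 3 (1993).

[BKS] I. Benjamini, G. Kalai, O. Schramm, *First passage percolation has sublinear distance variance*, Ann. Probab. 31 (2003).

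[C] S. Chatterjee, *Superconcentration and Related Topics*, Springer, 2014.

[DEP] B. Dembin, D. Elboim, R. Peled, *Coalescence of geodesics and the BKS midpoint problem in planar first-passage percolation*, Geom. Funct. Anal. 34 (2024).

[DHS] M. Damron, J. Hanson, P. Sosoe, *Sublinear variance in first-passage percolation for general distributions*, Probab. Theory Related Fields 163 (2015).

[GH] S. Ganguly, A. Hammond, *Stability and chaos in dynamical last passage percolation*, arXiv:2010.05837.

[H] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. 56 (1960).

[Hå] J. Håstad, *Almost optimal lower bounds for small depth circuits*, STOC 1986.

[HL] G. Han, P. Li, *High-order Talagrand and Eldan–Gross inequalities via Besov-type variance functionals*, arXiv:2606.14876.

[K] H. Kesten, *Aspects of first passage percolation*, Lecture Notes in Math. 1180, Springer, 1986.

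[LMN] N. Linial, Y. Mansour, N. Nisan, *Constant depth circuits, Fourier transform, and learnability*, J. ACM 40 (1993).

[M] R. Marchand, *Strict inequalities for the time constant in first passage percolation*, Ann. Appl. Probab. 12 (2002).

[MRS1] I. Matić, R. Radoičić, D. Stefanica, *Higher-order derivatives of first-passage percolation with respect to the environment*, arXiv:2504.08935.

[MRS2] I. Matić, R. Radoičić, D. Stefanica, *Fourier levels and almost sure bounds on higher-order derivatives in first-passage percolation*, arXiv:2504.08938.

[T1] M. Talagrand, *Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem*, Geom. Funct. Anal. 3 (1993).

[T2] M. Talagrand, *On Russo's approximate zero-one law*, Ann. Probab. 22 (1994).

[T3] M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS 81 (1995).

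[Ta] K. Tanguy, *Talagrand inequality at second order and application to Boolean analysis*, J. Theoret. Probab. 33 (2020).
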